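# The Cost of Borrowing Secret Keys in Private Distributed Storage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $D$ users store files in $L$ servers over a public channel, so that any $t_d$ servers can recover the file of User $d$ and any $z_d$ servers learn nothing about it. User $d$ shares an $n_d$-bit key with each server. When only the users speak, User $d$ can store at most $(t_d-z_d)n_d$ bits, even if the other users leave their keys unused. We show that keys can be borrowed once the servers may speak, and we determine the cost of borrowing in the limit of long keys. For a common privacy threshold $z$, we find the capacity region under arbitrary interactive discussion, with or without privacy from the other users. We also find the minimum communication and storage throughout this region. If the recovery threshold $t$ is common too, each file bit given up by a lender yields exactly $(L-t)/(L-z)$ bits to a borrower, up to an explicit limit. For unequal privacy thresholds, without privacy between users, we find the capacity region when $t$ is common. In that case, for suitable parameters, all users can simultaneously store almost $D$ times their one-way maximum.

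## I. Introduction

Secret sharing [1], [2] protects a stored file against the failure of some servers and the compromise of others, provided that the shares reach the servers securely. Chou [3] measured the price of this delivery by replacing secure links with a public channel and one secret key per user–server pair. The multi-user capacity region in [3] is a box: each user is limited by its own keys. Related work treats correlated sources [4] and partial leakage [5]. In all three works, the share holders are silent.

Keys are distributed before storage needs are known, so one user may run out of key while another has a surplus. We ask whether the first user can spend the keys of the second. The users share no secret with each other, so a loan must pass through the servers. However, whatever a server says about its keys depletes the secrecy that protects its share.

The closest earlier work with interaction is that of Csiszár and Narayan [6], who study a single secret key to be recovered by several coalitions of terminals. They give the capacity when the key is hidden only from an outside observer, and an upper bound when it must also be hidden from sets of terminals. Our setting has several files and colluding servers, and we obtain matching bounds.

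The main step is the converse, which covers nonlinear and randomized strategies with any number of rounds. We identify one measure of the servers' speech that bounds both the total gain of the borrowers from above and the loss of secrecy at the servers from below. Its definition follows the message-by-message accounting of [7]. Our first coding scheme combines three known tools: key relaying by public sums [8], the two-level layout of communication-efficient secret sharing [9], [10], and broadcast secret sharing [11].

Section II motivates the problem, and Section III formalizes it. Section IV treats a common privacy threshold, Section V treats unequal ones, and Section VI concludes. Proofs are in the appendices.

## II. Problem Motivation and Comparison with One-Way Communication

Take three servers, any two of which must recover the files and none of which may learn anything alone. With each server, User 1 shares one key symbol of $\mathbb F_4$ and User 2 shares two.

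**With one-way communication**, User 1 can store only one symbol, even if User 2 stores nothing [3].

**With two-way communication**, User 1 can store two symbols $f_1,f_2$. Let $\alpha_1,\alpha_2,\alpha_3\in\mathbb F_4$ be distinct, let $a,b$ be independent and uniform, and set
$$P(u)=a+f_1u+f_2u^2,\qquad Q(u)=b+f_2u .$$
User 1 sends $P(\alpha_l)$ to Server $l$ with a one-time pad. Server $l$ publishes the sum of this pad and one key symbol of User 2. User 2 thus learns $P$, and sends $Q(\alpha_l)$ with its remaining key symbol. One server sees only uniform symbols, while two servers obtain $f_2$ from $Q$ and then $f_1$ from $P$.

User 2 has given up two symbols so that User 1 gains one, and has also learned the file. This raises four questions.

1. Is such a loss unavoidable?
2. How much can be borrowed if the file must stay hidden from the lenders?
3. How much communication and storage does borrowing require?
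4. Can all users gain at the same time?

## III. Problem Statement

*Notation:* We write $\llbracket a,b\rrbracket$ for the integers from $a$ to $b$, and $[a]^+\triangleq\max(a,0)$. A set used as a subscript denotes the corresponding tuple.

Servers are indexed by $\mathcal L\triangleq\llbracket1,L\rrbracket$ and users by $\mathcal D\triangleq\llbracket1,D\rrbracket$. A *party* is a user or a server. User $d$ has a positive integer key rate $n_d$ and thresholds
$$1\le z_d<t_d\le L,\qquad y_d\in\{-\infty\}\cup\llbracket0,z_d\rrbracket .$$
The public channel is authenticated, and all parties follow the protocol.

**Definition 1.** A two-way storage strategy with block length $N$ and file rates $\mathbf r=(r_d)_{d\in\mathcal D}$ involves the following mutually independent variables:

- a uniform key $K_{d,l}$ of $Nn_d$ bits for each $d\in\mathcal D$ and $l\in\mathcal L$;
- a uniform file $F_d$ of $Nr_d$ bits for each $d\in\mathcal D$;
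- finite local randomness at each party.

The *input* of Server $l$ is $X_l\triangleq(K_{d,l})_{d\in\mathcal D}$, and that of User $d$ is $Y_d\triangleq(F_d,(K_{d,l})_{l\in\mathcal L})$. We write $\tilde X_l$ and $\tilde Y_d$ for an input together with its owner's local randomness. The strategy has two steps.

1. Public messages $M\triangleq(M_1,\dots,M_J)$ are sent, with predetermined senders and lengths. Each is a function of its sender's input and local randomness and of the earlier messages.
2. Server $l$ keeps a fixed-length function $S_l$ of $(\tilde X_l,M)$.

**Definition 2.** Let $\mathcal Z_d\triangleq\{i\in\mathcal D:z_i\ge z_d\}$. A strategy is *valid* if, for all $d\in\mathcal D$ and $\mathcal A,\mathcal U\subseteq\mathcal L$,
$$|\mathcal A|\ge t_d\implies H(F_d|S_{\mathcal A})=0\quad\text{(Recoverability)},\tag{1}$$
$$|\mathcal U|\le z_d\implies I(F_{\mathcal Z_d};M,\tilde X_{\mathcal U})=0\quad\text{(Security)},\tag{2}$$
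$$|\mathcal U|\le y_d\implies I(F_d;M,\tilde X_{\mathcal U},\tilde Y_{\mathcal D\setminus\{d\}})=0\quad\text{(User privacy)}.\tag{3}$$
The capacity region $\mathcal C$ is the closure of the set of file rates of valid strategies.

Conditions (1) and (2) are those of [3]. Condition (3) hides $F_d$ from all other users together with $y_d$ servers, and is void when $y_d=-\infty$.

**Definition 3.** The costs $r^{(B)}$, $r^{(M)}$, and $r^{(S)}$ of a strategy are the total numbers of bits sent by the servers, sent by the users, and kept in Step 2, respectively, each divided by $N$.

Our results use the quantities
$$e_d\triangleq r_d-(t_d-z_d)n_d,\qquad s_d\triangleq\frac{r_d}{t_d-z_d},\qquad x_d\triangleq\frac{[e_d]^+}{L-t_d},\qquad\kappa_d\triangleq(L-z_d)\frac{t_d-y_d}{L-y_d},$$
with $x_d\triangleq0$ if $t_d=L$, and $\kappa_d\triangleq L-z_d$ if $y_d=-\infty$. Thus $e_d$ is the gain of User $d$ over its one-way maximum. We also set $n\triangleq\sum_dn_d$, $s\triangleq\sum_ds_d$, and $x\triangleq\sum_dx_d$.

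## IV. Main Results

Section IV-A bounds the file rates and the costs. Section IV-B shows that, for a common privacy threshold, one strategy meets all the bounds.

### A. Impossibility results

**Theorem 1** (Converse on an individual file rate). *For arbitrary thresholds, every valid strategy satisfies*
$$r_d\le\kappa_dn_d,\quad\forall d\in\mathcal D.\tag{4}$$

*Proof.* See Appendix B. ∎

This is a borrowing limit that holds however much key the other users have. For $y_d=z_d$, it reduces to the one-way bound.

**Theorem 2** (Converse on key consumption). *If all $z_d$ equal $z$, every valid strategy satisfies*
$$s+x\le n.\tag{5}$$

*Proof.* See Appendix C. ∎

If the users could pool their keys freely, the constraint would be $s\le n$. The term $x$ is the amount of key destroyed by the loans.

**Theorem 3** (Converse on communication and storage). *If all $z_d$ equal $z$, every valid strategy satisfies*
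$$r^{(B)}\ge Lx,\qquad r^{(M)}\ge(L-z)s,\qquad r^{(S)}\ge Ls.$$

*Proof.* See Appendix C. ∎

The second bound extends the single-sender bound of [11] for pairwise keys to interacting users and servers. The third is the known bound for secure multilevel diversity coding [12], included to complete the list of costs.

### B. Capacity results

**Theorem 4.** *For arbitrary thresholds, every nonnegative rational $\mathbf r$ satisfying (4) and (5) is attained by a valid strategy that uses no local randomness and has*
$$r^{(B)}=Lx,\qquad r^{(M)}=\sum_d(L-z_d)s_d,\qquad r^{(S)}=Ls.$$
*Each server speaks only once, before any user, and sends only modulo-two sums of pairs of its key bits.*

*Proof.* See Appendix D. ∎

Conditions (4) and (5) define a rational polytope, in which rational points are dense. Theorems 1–4 therefore give the following characterization.

**Theorem 5.** *If all $z_d$ equal $z$, then for arbitrary $(t_d)$ and $(y_d)$,*
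$$\mathcal C=\Big\{\mathbf r\ge0:\ r_d\le\kappa_dn_d\ \ \forall d,\quad\sum_d\Big(\frac{r_d}{t_d-z}+\frac{[r_d-(t_d-z)n_d]^+}{L-t_d}\Big)\le\sum_dn_d\Big\},$$
*where $0/0\triangleq0$. At every rational point of $\mathcal C$, the minimum values of $r^{(B)}$, $r^{(M)}$, and $r^{(S)}$ are $Lx$, $(L-z)s$, and $Ls$, and one strategy attains all three.*

*Results interpretation:* When all users have the same thresholds $z<t<L$, condition (5) reads
$$\sum_d[e_d]^+\le\frac{L-t}{L-z}\sum_d[-e_d]^+ .$$
The factor $1/2$ in Section II is thus optimal. User privacy leaves this exchange rate unchanged and only lowers the borrowing limit. For instance, with $(L,t,z)=(10,5,4)$, a user with enough lenders can store $6n_d$ bits rather than $n_d$. It can still store $3n_d$ bits if the other users must learn nothing ($y_d=0$).

The optimal costs in [3] are higher because the message to Server $l$ may depend there on no key other than $K_{d,l}$, and because the initial keys count there as storage.

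## V. Extension to Unequal Privacy Thresholds

### A. Problem statement

We now let the $z_d$ differ and impose only (1) and (2), that is, $y_d=-\infty$ for all $d$. Condition (2) permits a file with a low privacy threshold to serve as randomness for a file with a higher one. Such reuse is known to help when one encoder holds all the files [13]. By [3], it is of no help to separate users who communicate one way. We show that it helps again when the servers speak.

### B. Results

**Theorem 6.** *If all $t_d$ equal $t$ and all $y_d=-\infty$, then $\mathcal C$ is the set of $\mathbf r\ge0$ such that, for all $d\in\mathcal D$,*
$$r_d\le(L-z_d)n_d,\qquad\frac1{t-z_d}\sum_{i\in\mathcal Z_d}r_i+x\le n.\tag{6}$$

*Proof.* See Appendix E. ∎

**Corollary 1.** *For every $1<\rho<D$, there are $L$, a common $t$, and $(z_d)$ such that, with all $n_d=1$ and all $y_d=-\infty$, the tuple $(\rho(t-z_d))_{d\in\mathcal D}$ belongs to $\mathcal C$.*

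*Proof.* Take an integer $a\ge2$ with $\rho a/(a-1)<D$, and set $t=a^D+1$ and $z_d=t-a^d$. Then $\sum_{i\in\mathcal Z_d}r_i/(t-z_d)\le\rho a/(a-1)$. As $L\to\infty$, we have $x\to0$ and $L-z_d\to\infty$, so (6) eventually holds. ∎

In Corollary 1, every user stores nearly as much as if it alone owned all the keys. The factor $D$ cannot be improved, since (6) gives $r_d\le(t-z_d)n$. The next theorem identifies when a gain for everyone is possible.

**Theorem 7.** *Let the thresholds be arbitrary, with $t_d<L$ and $y_d=-\infty$ for all $d$. Then $\mathcal C$ contains a tuple with $e_d>0$ for every $d$ if and only if*
$$z_i<z_j<t_i\quad\text{for some }i,j\in\mathcal D.\tag{7}$$
*If (7) fails, then $s\le n$ on $\mathcal C$, so no user gains unless another loses.*

*Proof.* See Appendix F. ∎

## VI. Concluding Remarks

Public messages from the servers make pairwise keys transferable between users. For a common privacy threshold, we determined the capacity region and the optimal costs, and found that a single file-independent message per server suffices. For a common recovery threshold without user privacy, we determined the capacity region, in which all users may gain together.

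Two questions remain open. The first is the full region when both thresholds vary across users, for which we have only Theorems 1, 4, and 7 and the inner bound of Lemma 5 below. The second is to determine the optimal costs, and the effect of user privacy, in the setting of Theorem 6.

## Appendix A: Lemmas for the Converse Results

Fix a valid strategy. In all converse proofs, information measures are divided by $N$. Let $Y\triangleq Y_{\mathcal D}$, which consists of all files and keys, and let $M^j\triangleq(M_1,\dots,M_j)$. For a party $p$ and a function $\Gamma$ of $Y$, define
$$c_p(\Gamma)\triangleq\sum_{j:\ p\text{ sends }M_j}I(M_j;Y|M^{j-1},\Gamma).$$
This is at most the rate sent by $p$. We write $c^{\mathrm U}_d$ when $p$ is User $d$, and $c^{\mathrm S}_l$ when $p$ is Server $l$.

**Lemma 1.** *For functions $\Gamma,\Gamma'$ of $Y$:*

- (P1) $0\le c_p(\Gamma,\Gamma')\le c_p(\Gamma)$.
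- (P2) $c_p(\Gamma)=0$ *if $\Gamma$ determines the input of $p$.*
- (P3) $H(\Gamma'|M,\Gamma)=H(\Gamma'|\Gamma)-\sum_p[c_p(\Gamma)-c_p(\Gamma,\Gamma')]$.
- (P4) $H(F_d|M,X_{\mathcal A})=0$ *if $|\mathcal A|\ge t_d$.*

*Proof.* The difference $c_p(\Gamma)-c_p(\Gamma,\Gamma')$ is the sum of $I(M_j;\Gamma'|M^{j-1},\Gamma)$ over the messages of $p$. This gives (P1) and, by the chain rule, (P3).

For fixed $Y$, the event $\{M^j=m^j\}$ imposes a separate condition on the local randomness of each party, and this condition involves only $m^j$ and that party's input. Given $(Y,M^j)$, the local randomness variables are therefore independent, and the law of each depends only on $M^j$ and its owner's input. Hence $M_j$ is independent of $Y$ given $M^{j-1}$ and the sender's input, which gives (P2). Likewise, $H(F_d|M,X_{\mathcal A})=H(F_d|M,\tilde X_{\mathcal A})$, which is zero by (1). ∎

For a permutation $\pi$ of $\mathcal L$, let $X^k\triangleq(X_{\pi(1)},\dots,X_{\pi(k)})$. Information measures are computed for fixed $\pi$, and $\mathbb E$ denotes their average over all $\pi$. For $\mathcal B\subseteq\mathcal D$ and $0\le k<L$, define
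$$\xi_{\mathcal B}(k)\triangleq\mathbb E\,c^{\mathrm S}_{\pi(L)}(X^k,Y_{\mathcal D\setminus\mathcal B}).$$
This value is unchanged if $\pi(L)$ is replaced by $\pi(i)$ for any $i>k$. By (P1), it is non-increasing in $k$ and non-decreasing in $\mathcal B$.

The next lemma shows that a server loses secrecy by speaking.

**Lemma 2.** *For $i>k$,*
$$\mathbb E\,H(X_{\pi(i)}|M,X^k,Y_{\mathcal D\setminus\mathcal B})\le\sum_{d\in\mathcal B}n_d-\xi_{\mathcal B}(k).$$

*Proof.* Apply (P3) with $\Gamma=(X^k,Y_{\mathcal D\setminus\mathcal B})$ and $\Gamma'=X_{\pi(i)}$, for which $H(\Gamma'|\Gamma)=\sum_{d\in\mathcal B}n_d$. By (P2), the term of Server $\pi(i)$ equals $c^{\mathrm S}_{\pi(i)}(\Gamma)$. By (P1), the other terms are nonnegative. ∎

We now show that the servers must speak for the users to gain, and that the demands of different users add up.

**Lemma 3.** *Let $\mathcal B\ne\emptyset$ and $\tau\triangleq\min_{d\in\mathcal B}t_d$. If $z_d\le\tau$ and $t_d<L$ for all $d\in\mathcal B$, then*
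$$\sum_{d\in\mathcal B}\frac{e_d}{L-t_d}\le\xi_{\mathcal B}(\tau).$$

*Proof.* Relabel the users so that $\mathcal B=\llbracket1,b\rrbracket$ and $t_1\le\dots\le t_b$. The weights $w_d\triangleq1/(L-t_d)$ are then non-decreasing. For $d\in\mathcal B$, define
$$\Gamma_d\triangleq(X^{t_d},Y_{\mathcal D\setminus\mathcal B},Y_1,\dots,Y_{d-1}),\qquad\Delta_{p,d}\triangleq c_p(\Gamma_d)-c_p(\Gamma_d,Y_d)\ge0 .$$
Since $\Gamma_{d+1}$ determines $(\Gamma_d,Y_d)$, telescoping with (P1) gives
$$\sum_{d\in\mathcal B}\Delta_{p,d}\le c_p(\Gamma_1).\tag{8}$$
Next, we have
$$\begin{aligned}
r_d&\overset{(a)}=H(Y_d|M,X^{z_d})-H(Y_d|M,X^{z_d},F_d)\\
&\overset{(b)}\le H(Y_d|M,X^{z_d})-H(Y_d|M,\Gamma_d)\\
&\overset{(c)}\le\big[r_d+(L-z_d)n_d-c^{\mathrm U}_d(X^{z_d})\big]-\Big[r_d+(L-t_d)n_d-\sum_p\Delta_{p,d}\Big],
\end{aligned}$$
where $(a)$ follows from (2) since $F_d$ is part of $Y_d$, $(b)$ holds because $(M,\Gamma_d)$ determines $(X^{z_d},F_d)$ by (P4), and $(c)$ applies (P3) to both entropies, keeping only the term of User $d$ in the first. Hence
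$$\sum_{d\in\mathcal B}w_de_d\le\sum_p\sum_{d\in\mathcal B}w_d\Delta_{p,d}-\sum_{i\in\mathcal B}w_ic^{\mathrm U}_i(X^{z_i}).\tag{9}$$

If $p$ is a user outside $\mathcal B$, then every $\Delta_{p,d}$ vanishes by (P2). If $p$ is User $i\in\mathcal B$, then $\Delta_{p,d}=0$ for $d>i$, so that
$$\sum_{d\in\mathcal B}w_d\Delta_{p,d}\le w_ic^{\mathrm U}_i(\Gamma_1)\le w_ic^{\mathrm U}_i(X^{z_i})$$
by (8), (P1), and $z_i\le t_1$. The users' terms in (9) are thus absorbed by the last sum.

If $p$ is Server $\pi(i)$, then $\Delta_{p,d}=0$ for $i\le t_d$ by (P2). The remaining $L-t_d$ values of $i$ give equal averages, because $\Gamma_d$ depends on $\pi$ only through $\pi(1),\dots,\pi(t_d)$. Averaging (9) and using (8), with $p$ taken to be Server $\pi(L)$, we obtain
$$\sum_{d\in\mathcal B}w_de_d\le\mathbb E\sum_{d\in\mathcal B}\Delta_{p,d}\le\mathbb E\,c^{\mathrm S}_{\pi(L)}(\Gamma_1)=\xi_{\mathcal B}(\tau).\qquad∎$$

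If all $z_d$ are equal or all $t_d$ are equal, then $\max_dz_d<\min_dt_d$. In either case, Lemma 3 with $\mathcal B=\{d:x_d>0\}$ and the monotonicity of $\xi$ give
$$x\le\xi_{\mathcal D}(z_d),\quad\forall d\in\mathcal D,\tag{10}$$
which is trivial when $\mathcal B$ is empty.

The last lemma is the subset-averaging argument of multilevel diversity coding [12], [14], in the form that we need.

**Lemma 4.** *Assume that (7) fails, and let $z\triangleq\min_dz_d$. Let either $V_l=X_l$ and $W=M$, or $V_l=S_l$ and $W$ be constant. Define $V^k$ like $X^k$, and set $\eta(k)\triangleq\mathbb E\,H(V_{\pi(k+1)}|W,V^k)$ for $k<L$ and $\eta(L)\triangleq0$. Then*
$$\eta(z)-\eta(k)\ge\sum_{d:\,t_d\le k}s_d,\quad\forall k\in\llbracket z,L\rrbracket .$$

*Proof.* Order the users lexicographically by $(z_d,t_d)$. Since (7) fails, $i<d$ implies $z_i=z_d$ or $t_i\le z_d$. Hence both threshold sequences are non-decreasing. Moreover, each such $F_i$ either belongs to $F_{\mathcal Z_d}$ or is determined by $(W,V^{z_d})$. Condition (2) therefore gives $H(F_d|W,V^{z_d},F_1,\dots,F_{d-1})=r_d$.

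Define $\eta_d$ like $\eta$, with additional conditioning on $F_1,\dots,F_d$, so that $\eta_0=\eta$. Each $\eta_d$ is non-increasing, by symmetry and because conditioning cannot increase entropy. Since $(W,V^{t_d})$ determines $F_d$, the chain rule yields
$$r_d=\mathbb E\,I(F_d;V^{t_d}|W,V^{z_d},F_1,\dots,F_{d-1})=\sum_{j=z_d}^{t_d-1}[\eta_{d-1}(j)-\eta_d(j)].$$
Let $\langle\cdot\rangle_d$ denote the mean over $\llbracket z_d,t_d-1\rrbracket$, so that $s_d=\langle\eta_{d-1}\rangle_d-\langle\eta_d\rangle_d$. Neither endpoint of this interval decreases with $d$, so $\langle\eta_d\rangle_{d+1}\le\langle\eta_d\rangle_d$.

If no user has $t_d\le k$, the claim is the monotonicity of $\eta$. Otherwise, let $b$ be the last such user. Then
$$\sum_{d\le b}s_d\le\langle\eta_0\rangle_1-\langle\eta_b\rangle_b\le\eta(z)-\eta_b(k).$$
Finally, $\eta_b(k)=\eta(k)$ because $(W,V^k)$ determines $F_1,\dots,F_b$. ∎

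## Appendix B: Proof of Theorem 1

Let $\Gamma\triangleq(X^L,Y_{\mathcal D\setminus\{d\}})$. By (P2)–(P4), $0=H(Y_d|M,\Gamma)=r_d-c^{\mathrm U}_d(\Gamma)$. Hence $c^{\mathrm U}_d(X^{z_d})\ge r_d$ by (P1). Then (2) and (P1)–(P3) give
$$r_d\le H(Y_d|M,X^{z_d})\le r_d+(L-z_d)n_d-c^{\mathrm U}_d(X^{z_d})\le(L-z_d)n_d .$$
This proves (4) when $y_d=-\infty$ or $t_d=L$. In the remaining case,
$$\begin{aligned}
r_d&\overset{(a)}=\mathbb E\,H(F_d|M,X^{y_d},Y_{\mathcal D\setminus\{d\}})\\
&\overset{(b)}\le\sum_{i=y_d+1}^{t_d}\mathbb E\,H(X_{\pi(i)}|M,X^{y_d},Y_{\mathcal D\setminus\{d\}})\\
&\overset{(c)}\le(t_d-y_d)\big(n_d-\xi_{\{d\}}(t_d)\big)\\
&\overset{(d)}\le(t_d-y_d)\frac{(L-z_d)n_d-r_d}{L-t_d},
\end{aligned}$$
where $(a)$ follows from (3), $(b)$ from (P4) and subadditivity, $(c)$ from Lemma 2 and $\xi_{\{d\}}(y_d)\ge\xi_{\{d\}}(t_d)$, and $(d)$ from Lemma 3 with $\mathcal B=\{d\}$. Solving for $r_d$ gives (4).

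## Appendix C: Proof of Theorems 2 and 3

All $z_d$ equal $z$, so (7) fails. Take $V_l=X_l$ and $W=M$ in Lemma 4. That lemma with $k=L$, Lemma 2, and (10) give in turn
$$s\le\eta(z)\le n-\xi_{\mathcal D}(z)\le n-x,\tag{11}$$
which proves Theorem 2.

The average rate sent by a server is at least $\xi_{\mathcal D}(z)$, so $r^{(B)}\ge Lx$ by (10). For the users,
$$\begin{aligned}
r^{(M)}&\ge\mathbb E\sum_dc^{\mathrm U}_d(X^z)\\
&\overset{(a)}=\mathbb E\big[H(Y|X^z)-H(Y|M,X^z)\big]-(L-z)\xi_{\mathcal D}(z)\\
&\overset{(b)}=\sum_dr_d+\sum_{k=z}^{L-1}\big[n-\xi_{\mathcal D}(z)-\eta(k)\big]\\
&\overset{(c)}\ge\sum_dr_d+\sum_{k=z}^{L-1}\ \sum_{d:\,t_d\le k}s_d\\
&=\sum_d\big[(t_d-z)+(L-t_d)\big]s_d=(L-z)s,
\end{aligned}$$
where $(a)$ follows from (P2) and (P3) with $\Gamma'=Y$, $(b)$ holds because $H(Y|M,X^z)=H(X^L|M,X^z)$ by (P4), and $(c)$ follows from the middle inequality of (11) and Lemma 4.

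Finally, Lemma 4 with $V_l=S_l$ and $k=L$ gives $r^{(S)}\ge L\eta(z)\ge Ls$.

## Appendix D: Proof of Theorem 4

Let $\mathbb F=\mathbb F_{2^m}$ contain distinct points $\alpha_1,\dots,\alpha_L$. We take $N=mN'$, count lengths in symbols of $\mathbb F$, and absorb the factor $N'$ into all rates. Key amounts are counted per server.

Call User $d$ a *borrower* if $x_d>0$, and a *lender* otherwise. By (4), a borrower has $x_d\le n_d$ and a lender has $s_d\le n_d$. For a borrower,
$$r_d=(t_d-z_d)(n_d-x_d)+(L-z_d)x_d,\qquad s_d+x_d-n_d=\frac{L-z_d}{t_d-z_d}\,x_d.\tag{12}$$
By (5), the demands $s_d+x_d-n_d$ of the borrowers can be covered by rational portions of the surpluses $n_i-s_i$ of the lenders. Choose $N'$ so that all $s_d$ and $x_d$ are integers and each portion assigned to Borrower $d$ is a multiple of $L-z_d$.

*Dealing a polynomial:* Consider a polynomial $P$ associated with File $d$, whose coefficients of degree at least $z_d$ are prescribed. A user *deals* $P$ by taking a fresh key symbol $k_l$ shared with each Server $l$. It chooses the $z_d$ *low* coefficients so that $P(\alpha_l)=k_l$ for $l\le z_d$, and publishes $P(\alpha_l)+k_l$ for $l>z_d$. Server $l$ keeps $P(\alpha_l)$.

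*A loan:* Let $h\triangleq t_d-z_d$ and $g\triangleq L-t_d$. A loan to Borrower $d$ uses $h$ of its key symbols and $h+g$ key symbols of one lender. It carries a *payload* of $h(h+g)$ symbols.

1. Each server publishes $h$ sums, pairing the borrower's $h$ key symbols with $h$ of the lender's.
2. With these $h$ key symbols, the borrower deals $P_1,\dots,P_h$ of degree less than $L$. Their coefficients of degrees $z_d,\dots,L-1$ form the payload.
3. From Steps 1 and 2, the lender computes $P_1,\dots,P_h$. With its other $g$ key symbols, it deals $Q_1,\dots,Q_g$ of degree less than $t_d$. The coefficient of degree $z_d+a-1$ in $Q_b$ equals the coefficient of degree $t_d+b-1$ in $P_a$.

*Coding scheme:* Step 1 of all loans is performed first. Each User $d$ then deals its *own* polynomials, which have degree less than $t_d$ and carry file symbols in degrees $z_d,\dots,t_d-1$. A lender deals $s_d$ of them, and a borrower deals $n_d-x_d$. By (12), a borrower has $(L-z_d)x_d$ file symbols left, and these fill the payloads of its $x_d/h$ loans.

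If $y_d\ge0$, the borrower first adds a *mask* to each of these remaining symbols. The masks are distinct coefficients of degrees $y_d,\dots,z_d-1$ of its own polynomials. There are enough of them: (4) gives $x_d\le n_d(z_d-y_d)/(L-y_d)$, that is,
$$(L-z_d)x_d\le(z_d-y_d)(n_d-x_d).$$

*Resources needed:* By (12), exactly $s_d$ polynomials are associated with File $d$. Each costs $L-z_d$ symbols of user communication and one stored symbol per server. Each server sends $x$ symbols, and no local randomness is used.

*Analysis of recoverability:* Any $t_d$ servers interpolate the own polynomials of User $d$, which include the masks, and all the $Q_b$. The latter reveal the coefficients of degree at least $t_d$ of each $P_a$. The rest of $P_a$ is then found by interpolation, and the masks are removed.

*Analysis of security:* Let $\Lambda_d$ collect the low coefficients of the polynomials associated with File $d$, and let $E$ collect the unused key symbols. For fixed files, $(\Lambda_{\mathcal D},M,E)$ determines all polynomials and hence all keys. It also has as many symbols as the keys. The map from the keys to this triple is therefore a bijection, so the $F_d$, the $\Lambda_d$, $M$, and $E$ are mutually independent and uniform.

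The input $X_l$ is a function of $(M,E,S_l)$, and the polynomials associated with File $d$ are functions of $(F_d,\Lambda_d)$. To prove (2), it thus suffices to show that their values at any $z_d$ servers are independent of $F_d$. List them with the own polynomials first, then the $P_a$, then the $Q_b$. Given $F_d$ and the earlier polynomials, the prescribed coefficients of the next one are fixed and its $z_d$ low coefficients are uniform. Its values at $z_d$ distinct points are therefore uniform, as required.

*Analysis of user privacy:* Let $|\mathcal U|=y_d\ge0$. Let $\Theta$ consist of the payloads of User $d$ and the values of its own polynomials on $\mathcal U$. It is a function of $F_d$ and the low coefficients of those polynomials.

The view in (3) is a function of $\Theta$ and of the following variables, which are jointly independent of $(F_d,\Theta)$: $M$, $E$, $(F_i,\Lambda_i)_{i\ne d}$, and the low coefficients in the loans to User $d$. Given $F_d$, the payloads are uniform because of the masks. Given also all coefficients of degree at least $y_d$, the values on $\mathcal U$ are uniform. Hence $\Theta$ is independent of $F_d$, which proves (3).

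## Appendix E: Proof of Theorem 6

### A. Converse

The first inequality in (6) is Theorem 1. By (2), (P4), Lemma 2, and (10),
$$\sum_{i\in\mathcal Z_d}r_i=\mathbb E\,H(F_{\mathcal Z_d}|M,X^{z_d})\le\sum_{i=z_d+1}^{t}\mathbb E\,H(X_{\pi(i)}|M,X^{z_d})\le(t-z_d)(n-x).$$

### B. A scheme for arbitrary thresholds

**Lemma 5.** *Let all $y_d=-\infty$. Let $r_d,u_d,v_d\ge0$ be rational with $u_d+v_d=n_d$. Suppose that for each $\zeta\in\{z_1,\dots,z_D\}$ there are rationals $b_{d,i}\ge0$, indexed by the pairs with $z_d\ge\zeta$ and $t_i\le t_d$, such that*
$$\sum_ib_{d,i}=r_d,\qquad\sum_{i\ne d}b_{d,i}\le(L-\zeta)v_d,\qquad\sum_db_{d,i}\le[t_i-\zeta]^+u_i\tag{13}$$
*for all such $d$ and all $i$. Then $\mathbf r\in\mathcal C$.*

*Proof.* Scale all these numbers to integers. Count lengths in symbols of a field $\mathbb F_{2^m}$ with more than $\max(L,2^{L+1}\sum_dr_d)$ elements, and fix distinct points $\alpha_1,\dots,\alpha_L$.

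*Coding scheme:*

1. User $d$ draws $u_d$ independent uniform polynomials of degree less than $t_d$, and sends their values at $\alpha_l$ to Server $l$ with one-time pads.
2. Server $l$ applies a matrix $G_{d,l}$ with $v_d$ rows to the values received from the users $i$ with $t_i\le t_d$. It sends the result to User $d$ with one-time pads.
3. User $d$ applies a matrix $A_d$ with $r_d$ rows to its own coefficients and the symbols that it received. Calling the result $T_d$, it publishes $F_d+T_d$.

Each server keeps its polynomial values and all $F_d+T_d$.

*Analysis of recoverability:* Any $t_d$ servers can interpolate every polynomial on which $T_d$ depends, and so recover $F_d$.

*Analysis of security:* Fix $\zeta$ and $\mathcal U$ with $|\mathcal U|=\zeta$. The ciphertexts of Steps 1 and 2 are independent of the files and polynomials. Together with the values on $\mathcal U$, they determine $X_{\mathcal U}$. The words $F_d+T_d$ with $z_d<\zeta$ are uniform and independent of the polynomials and of the remaining files. Thus (2) holds if the linear forms in $(T_d)_{d:z_d\ge\zeta}$ are linearly independent modulo the forms giving the values on $\mathcal U$.

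We first achieve this for the fixed set $\mathcal U$. Build a bipartite multigraph whose left vertices are the polynomials. On the right, give each User $d$ a set of $v_d$ vertices called *ports*. For each pair $(d,i)$, draw $b_{d,i}$ edges labeled $d$ from the polynomials of User $i$. Such an edge ends at a port of User $d$ if $i\ne d$, and at a new vertex of degree one if $i=d$.

By (13), the ends can be distributed so that each polynomial of User $i$ has at most $[t_i-\zeta]^+$ edges and each port has at most $L-\zeta$. König's theorem [15] states that a bipartite multigraph of maximum degree at most $k$ has a proper edge coloring with $k$ colors. We can therefore color the edges properly with the elements of $\mathcal L\setminus\mathcal U$.

For an edge with label $d$, left end $P$, and color $l$, let $P(\alpha_l)$ be one symbol of $T_d$. Either User $d$ owns $P$, or Server $l$ sends this value in the row of $G_{d,l}$ indexed by the edge's port. No row is requested twice, since the edges at a port have distinct colors. Each polynomial of User $i$ is evaluated at no more than $[t_i-\zeta]^+$ points, all distinct and outside $\mathcal U$. The required independence follows.

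We now treat all sets $\mathcal U$ at once, as in algebraic network coding [16]. For each $\mathcal U$, stack a basis of the forms seen on $\mathcal U$ with the forms in $(T_d)_{d:z_d\ge|\mathcal U|}$. By the above, some maximal minor of this matrix is a nonzero polynomial in the entries of the $A_d$ and $G_{d,l}$. Its degree is at most $2\sum_dr_d$. The product of these at most $2^L$ minors has degree less than $2^m$, so it is nonzero for some choice of the matrices. ∎

### C. Achievability

Rational points are dense in the polytope (6), so let $\mathbf r$ be rational and satisfy (6). Set $v_d=x_d\le n_d$ and $u_d=n_d-x_d$. Fix $\zeta$. For $z_d\ge\zeta$,
$$r_d\le(t-z_d)u_d+(L-z_d)v_d\le(t-\zeta)u_d+(L-\zeta)v_d .$$
Take $b_{d,d}=\min(r_d,(t-\zeta)u_d)$, which leaves a remainder of at most $(L-\zeta)v_d$.

By (6), $\sum_{d:z_d\ge\zeta}r_d\le(t-\zeta)\sum_iu_i$. The remainders therefore fit into the unused parts of the capacities $(t-\zeta)u_i$. Any such allocation satisfies (13), and Lemma 5 applies.

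## Appendix F: Proof of Theorem 7

If (7) fails, Lemma 4 with $V_l=X_l$ and $k=L$ gives $s\le\eta(z)\le n$. Equivalently, $\sum_de_d/(t_d-z_d)\le0$.

Now let $i,j$ satisfy (7), and write $\{i,j\}=\{p,q\}$ with $t_q\le t_p$. For a small rational $\epsilon>0$, set $v_p=\epsilon$, $v_d=0$ for $d\ne p$, and $u_d=n_d-v_d$. Define
$$r_d=(t_d-z_d)u_d+(L-z_d)v_d .$$
Then $e_p=(L-t_p)\epsilon>0$, and $e_d=0$ for $d\ne p$. To verify (13), take $b_{d,d}=r_d$ for every $d\ne p$ with $z_d\ge\zeta$. For User $p$ there are three cases.

- If $\zeta>z_p$, nothing is required.
- If $\zeta<z_p$, take $b_{p,p}=r_p$, which is at most $(t_p-\zeta)u_p$ for small $\epsilon$.
- If $\zeta=z_p$, take $b_{p,p}=(t_p-z_p)u_p$ and $b_{p,q}=(L-z_p)\epsilon$. The unused capacity of User $q$ is $(z_j-z_i)n_j$ if $q=j$, and $(t_i-z_j)n_i$ if $q=i$. Both are positive by (7), so $b_{p,q}$ fits for small $\epsilon$.

By Lemma 5, $\mathcal C$ contains a tuple in which User $p$ gains and nobody loses.

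For each $d\ne p$, Theorem 4 and $t_d<L$ provide a tuple in $\mathcal C$ with $r_p=0$, with $e_d>0$ small, and with all other users at their one-way maximum. The region $\mathcal C$ is convex, since valid strategies can be run on disjoint parts of the keys and files. Give each of these $D-1$ tuples a small positive weight, and give the first tuple the remaining weight. In the resulting tuple, $e_d>0$ for every $d$.
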